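\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Chi-Square Limit of MATES\\ for Non-Collinear Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based two-sample tests are convenient because their permutation distributions can often be replaced by a chi-square law. The multi-view aggregated two-sample test (MATES) combines a fixed number $S$ of weighted graphs. Cai, Fei and Zhou stated a $\chi^2_{2S}$ limit for it under five conditions on the weights, when the sample proportion converges in $(0,1)$. We give a short, self-contained proof in two steps. A second-moment calculation replaces the permuted labels by independent ones, and a differential equation then identifies the characteristic function. The proof uses no martingales, no conditioning on the sample size and no subgraph counts. For nonnegative weights it needs only two of the five conditions, together with the requirement that the views are not asymptotically collinear. This requirement is automatic for $S=1$. It is absent from the original statement, and an example with $S=2$ shows that the statement is false without it.
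\end{abstract}

\section{Introduction}\label{sec:intro}

Given independent samples of sizes $m$ and $n$ from distributions $F_X$ and $F_Y$, a two-sample test decides between $H_0:F_X=F_Y$ and $H_1:F_X\ne F_Y$. Graph-based tests join similar observations of the pooled sample and ask whether the edges respect the sample labels \citep{FR,CF}. Their $p$-values are cheap to compute once the permutation distribution has a known limit.

Several methods have been used to find such limits. \citet{FR} relied on the moment method of \citet{Daniels}. \citet{CF}, \citet{CC} and \citet{ZhuChen} made the labels independent, applied Stein's method for local dependence, and returned to the permutation distribution by conditioning on the sample size. The resulting hypotheses involve sums over small subgraphs, as do those of \citet{ZhouChen} for rank weights. For independent labels on one unweighted graph, \citet{Athreya} characterized when the edge count is asymptotically normal.

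\citet{MATES} introduced MATES, a Mahalanobis statistic $T_S$ built from $S$ weighted graphs, or views. Their main result, Theorem~4, asserts that $T_S\to\chi^2_{2S}$ under five conditions of the kind just described. The closest later work is \citet{Wu}, on the change-point version of the statistic. They use a martingale representation under the permutation distribution to prove a process limit, which gives the chi-square limit at a fixed split. They assume that no eigenvalue of a centred weight matrix dominates, that no centred degree dominates, and that the correlations between views have nonsingular limits. Our account of these two papers rests on their main texts; we have not seen their supplements.

We show that the chi-square limit has a much more elementary explanation. Every linear combination of the edge sums is a linear plus a quadratic form in the labels, and its coefficients have zero row sums. Such a form changes little in $L^2$ when the labels are coupled with independent ones. This follows from the same count that gives a permutation variance. For independent labels, summing over the two values of one label at a time gives an approximate differential equation for the characteristic function.

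The gain is that only the first two moments of these forms are ever computed for dependent labels. There is no rare event to condition on, as in the Stein approach, and there are no conditional variances to control, as in a martingale central limit theorem. We use no lemma from the papers above. The only limit theorems we quote are L\'evy's continuity theorem and the continuous mapping theorem.

For nonnegative weights, which include all the weighting schemes listed by \citet{MATES}, three of their five conditions are unnecessary. One correction is needed, however. Their statement does not exclude nearly collinear views, and we give two views that satisfy all five conditions although $T_2$ does not converge to $\chi^2_4$. We therefore prove the theorem as stated for $S=1$, and with a non-collinearity assumption for $S\ge2$.

The ingredients are classical. The coupling is due to \citet{Hajek60,Hajek61}, who used it for linear statistics. A different coupling to independent signs gives concentration bounds for permuted quadratic statistics in \citet{KBW}. The differential equation is the method of \citet{Stein} and \citet{Tikh}. The summation over one label is the discrete integration by parts of \citet{NPR} and \citet{KRT}, and the former also treat linear plus quadratic forms. The spectral condition goes back to \citet{deJong}, and its use for this statistic is due to \citet{Wu}. Our contributions are the short route to the limit and the counterexample.

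Section~\ref{sec:method} sets up the statistic and the forms, and Section~\ref{sec:theory} states the results. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:discussion} closes with some comments. Complete proofs follow the references, as Supplementary Material.

\section{Method}\label{sec:method}

Throughout, $S$ is fixed, $N=m+n\to\infty$ and $m/N\to p\in(0,1)$. The letter $C$ denotes a constant that depends only on $p$ and may change from line to line. All inequalities are asserted for large $N$. We write $\|\cdot\|_\op$ and $\|\cdot\|_\F$ for the operator and Frobenius norms.

\medskip\noindent\textbf{Test Statistic.}
The views are symmetric $N\times N$ matrices $W^{(1)},\dots,W^{(S)}$ with zero diagonal. Under the permutation null distribution they are fixed, and the label vector $g\in\{0,1\}^N$ is uniform among the vectors with $m$ ones. Put
\[
U_x^{(s)}=g^\top W^{(s)}g,\qquad U_y^{(s)}=(\one-g)^\top W^{(s)}(\one-g).
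\]
Let $v_S\in\mathbb R^{2S}$ list these sums minus their means, and let $\Sigma_S$ be its covariance matrix. The statistic is $T_S=v_S^\top\Sigma_S^{-1}v_S$. As this definition requires, $\Sigma_S$ is assumed invertible.

\medskip\noindent\textbf{Centred Weights.}
We keep the notation of \citet{MATES}. Let $W^{(s)}_{i\cdot}=\sum_jW^{(s)}_{ij}$ and $W_1^{(s)}=\sum_iW^{(s)}_{i\cdot}$. The vector $W_v^{(s)}$ has entries $\widetilde W^{(s)}_{i\cdot}=W^{(s)}_{i\cdot}-W_1^{(s)}/N$. The matrix $\widehat W^{(s)}$ has zero diagonal and
\[
\widehat W^{(s)}_{ij}=W^{(s)}_{ij}-\frac{W_1^{(s)}}{N(N-1)}-\frac{\widetilde W^{(s)}_{i\cdot}+\widetilde W^{(s)}_{j\cdot}}{N-2}\qquad(i\ne j).
\]
Let $\mathcal B$ be the span of the $W_v^{(s)}$, and $\mathcal A$ the span of the $\widehat W^{(s)}$. Following \citet{CC}, we make the invertible change of variables
\[
U_w^{(s)}=\frac{n-1}{N-2}U_x^{(s)}+\frac{m-1}{N-2}U_y^{(s)},\qquad U_\diff^{(s)}=U_x^{(s)}-U_y^{(s)}.
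\]

\medskip\noindent\textbf{Centred Forms.}
We call $f(z)=b^\top z+z^\top Az$ a \emph{centred form} if $b^\top\one=0$ and $A$ is symmetric with zero diagonal and $A\one=0$. Its value does not change when a multiple of $\one$ is added to $z$. We measure it by two norms,
\[
\sigma_f=\big(\|b\|_2^2+2\|A\|_\F^2\big)^{1/2},\qquad \rho_f=\|b\|_\infty+\|A\|_\op .
\]

\medskip\noindent\textbf{Coupled Labels.}
Let $V_1,\dots,V_N$ be independent and uniform on $[0,1]$, and put $p_N=m/N$. Set $g_i=1$ if $V_i$ is among the $m$ smallest, and $h_i=1$ if $V_i\le p_N$; otherwise these labels are zero. Then $g$ has the permutation distribution and the $h_i$ are independent. With $\kappa=\sqrt{p_N(1-p_N)}$, the standardized labels are
\[
\xi=(g-p_N\one)/\kappa,\qquad \eta=(h-p_N\one)/\kappa .
\]
The $\eta_i$ are independent with mean zero and variance one, so $\E f(\eta)^2=\sigma_f^2$.

\section{Theoretical Properties}\label{sec:theory}

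We begin with three lemmas. The first is an algebraic identity, also recorded by \citet{Wu}.

\begin{lemma}\label{lem:forms}
For each $s$,
\[
U_\diff^{(s)}-\E U_\diff^{(s)}=2\kappa\,W_v^{(s)\top}\xi,\qquad U_w^{(s)}-\E U_w^{(s)}=\kappa^2\,\xi^\top\widehat W^{(s)}\xi .
\]
Every linear combination of the entries of $v_S$ equals $f(\xi)$ for a centred form with $b\in\mathcal B$ and $A\in\mathcal A$.
\end{lemma}

The second removes the dependence between the labels. It makes no assumption on the graphs.

\begin{lemma}\label{lem:couple}
Every centred form satisfies $\|f(\xi)-f(\eta)\|_{L^2}\le CN^{-1/4}\sigma_f$.
\end{lemma}

The third is a normal approximation for independent labels.

\begin{lemma}\label{lem:ode}
Every centred form satisfies $\big|\E e^{\ii f(\eta)}-e^{-\sigma_f^2/2}\big|\le C\rho_f(\sigma_f+\sigma_f^2)$.
\end{lemma}

Supplementary S.1--S.3 contain the proofs. Together the lemmas control $T_S$ through the single quantity
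\[
\delta_N=\max_{0\ne b\in\mathcal B}\frac{\|b\|_\infty}{\|b\|_2}+\max_{0\ne A\in\mathcal A}\frac{\|A\|_\op}{\|A\|_\F}.
\]

\begin{theorem}\label{thm:general}
For real weights of any sign, all large $N$ and all $\theta\in\mathbb R^{2S}$,
\[
\Big|\E\exp\big(\ii\theta^\top\Sigma_S^{-1/2}v_S\big)-e^{-\|\theta\|_2^2/2}\Big|\le C\big(1+\|\theta\|_2^3\big)\big(\delta_N+N^{-1/4}\big).
\]
In particular, if $\delta_N\to0$, then $T_S\to\chi^2_{2S}$ in distribution under the permutation null.
\end{theorem}

This is proved in Supplementary S.4. Like $T_S$, the quantity $\delta_N$ is unchanged by an invertible linear recombination of the views. Conditions of this invariant type also appear in \citet[Section~3.1 and Corollary~2]{Wu}.

We now turn to the hypotheses of \citet[Theorem~4]{MATES}. In their notation, $W_2^{(s,s)}=\|W^{(s)}\|_\F^2$ and $\widetilde W_3^{(s,s)}=\|W_v^{(s)}\|_2^2$. Let $W=\sum_sb_0^{(s)}W^{(s)}$, where $b_0^{(s)}$ is of order $1/\|W^{(s)}\|_\F$, and let $d_i=\sum_s|\widetilde W^{(s)}_{i\cdot}|/\|W_v^{(s)}\|_2$. The five conditions are as follows, the first three for each $s$:
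\begin{enumerate}
\item[(1)] $\sum_i\big\{\sum_j(W^{(s)}_{ij})^2\big\}^2$ is at most a constant times $\|W^{(s)}\|_\F^4/N$;
\item[(2)] $\sum_i|\widetilde W^{(s)}_{i\cdot}|^3/\|W_v^{(s)}\|_2^3\to0$;
\item[(3)] $\max_iW^{(s)}_{i\cdot}/\|W^{(s)}\|_\F\to0$;
\item[(4)] $\sum_l\sum_{i\ne j}W_{il}W_{jl}d_id_j\to0$;
\item[(5)] $\sum_{i,j}\sum_{r\ne i,j}\sum_{l\ne i,j}W_{ji}W_{ir}W_{jl}W_{rl}\to0$.
\end{enumerate}

To measure collinearity, form the Gram matrix of the $S$ vectors $W_v^{(s)}/\|W_v^{(s)}\|_2$, and that of the $S$ matrices $\widehat W^{(s)}/\|\widehat W^{(s)}\|_\F$ in the Frobenius inner product. These are the correlation matrices of the $U_\diff^{(s)}$ and of the $U_w^{(s)}$; see Supplementary S.2. Let $\lambda_N$ be the smallest eigenvalue of either matrix, and put
\[
\epsilon_N=\max_s\max\bigg\{\frac{\|W_v^{(s)}\|_\infty}{\|W_v^{(s)}\|_2},\ \frac{\|\widehat W^{(s)}\|_\op}{\|\widehat W^{(s)}\|_\F}\bigg\}.
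\]

\begin{theorem}\label{thm:main}
Suppose that the weights are nonnegative, that Conditions \textup{(2)} and \textup{(3)} hold, and that $\liminf\lambda_N>0$. Then $T_S\to\chi^2_{2S}$ in distribution under the permutation null.

More precisely, for nonnegative weights Conditions \textup{(2)} and \textup{(3)} imply $\epsilon_N\to0$, and for weights of any sign the limit holds whenever $\epsilon_N^2/\lambda_N\to0$.
\end{theorem}

This is proved in Supplementary S.5. When $S=1$ we have $\lambda_N=1$, so the theorem is that of \citet{MATES} with Conditions (1), (4) and (5) removed. Its last assertion contains the fixed-split chi-square limit under Conditions (C1)--(C3) of \citet{Wu}.

\begin{remark}\label{rem:signed}
The limit also holds for signed weights under Conditions (1), (2), (5) and $\liminf\lambda_N>0$, provided (5) is required for every choice of $b_0^{(s)}$ of the stated order. Supplementary S.5 includes this case.
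\end{remark}

\begin{remark}
Non-collinearity is needed only to invert $\Sigma_S$. Suppose merely that $\epsilon_N\to0$, and let $L$ be a fixed linear combination of the standardized $U_w^{(s)}$ and $U_\diff^{(s)}$. By Lemmas~\ref{lem:forms} and~\ref{lem:couple}, $L=f(\xi)$ with $\sigma_f$ bounded and $\rho_f\to0$. Inequality \eqref{eq:combined} then gives $\E e^{\ii L}-e^{-\Var(L)/2}\to0$, which is joint asymptotic normality.
\end{remark}

\section{Analysis of Nearly Collinear Views}\label{sec:example}

Let $N$ be a multiple of four and $m=n=N/2$. Let $W^{(1)}$ give weight one to the edges $\{1,2\},\{3,4\},\dots,\{m-1,m\}$ and weight zero to all other pairs. Let $W^{(2)}$ be the same, except that $\{1,2\}$ has weight two.

\begin{proposition}\label{prop:example}
These two views satisfy Conditions \textup{(1)--(5)} for every choice of $b_0^{(1)}$ and $b_0^{(2)}$. For large $N$, the matrix $\Sigma_2$ is invertible, the ratio $\epsilon_N^2/\lambda_N$ is bounded, and
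\[
T_2\ge 1-2/N\qquad\text{for every assignment of labels.}
\]
Hence $T_2$ does not converge in distribution to $\chi^2_4$.
\end{proposition}

The proof is in Supplementary S.6. The Mahalanobis normalization magnifies the difference between the views, which here is a single edge. Theorem~4 of \citet{MATES} must therefore be read with some assumption that limits collinearity, whatever the exact definition of $b_0^{(s)}$. The example also shows that $\epsilon_N^2/\lambda_N\to0$ in Theorem~\ref{thm:main} cannot be relaxed to boundedness.

\section{Discussion}\label{sec:discussion}

The proof separates the sampling scheme from the graphs. Lemma~\ref{lem:couple} deals with the sampling scheme for all weight matrices at once. The graphs then enter through two ratios of norms, for which Conditions (2) and (3) are convenient checks. With several views, $\lambda_N$ should be checked as well, since invertibility of $\Sigma_S$ alone is not enough.

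Our conditions are sufficient, and we do not claim that they are necessary or that the term $N^{-1/4}$ is optimal. We treat one fixed split of the sample. The process limit and the non-Gaussian approximations of \citet{Wu} are outside the scope of this paper.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proof of Lemma~\ref{lem:forms}}

We omit the superscript $s$. The entries of $W_v$ sum to zero, so the $i$th row sum of $\widehat W$ is
\[
\widetilde W_{i\cdot}-\frac{(N-1)\widetilde W_{i\cdot}-\widetilde W_{i\cdot}}{N-2}=0 .
\]
Write $\doteq$ for equality up to a nonrandom additive constant. Expanding $U_y$ and using $\sum_ig_i=m$ gives
\[
U_\diff\doteq2W_v^\top g,\qquad
U_w=U_x-\frac{m-1}{N-2}U_\diff\doteq U_x-\frac{2(m-1)}{N-2}W_v^\top g\doteq g^\top\widehat Wg .
\]
Both $W_v^\top g$ and $g^\top\widehat Wg$ have mean zero, because their coefficients sum to zero and $g$ is exchangeable. Neither changes when $g$ is replaced by $g-p_N\one=\kappa\xi$. This proves the identities. The last assertion follows because $U_x$ and $U_y$ are linear combinations of $U_w$ and $U_\diff$. \qed

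\section{Proof of Lemma~\ref{lem:couple}}

Put $z_i=g_i-h_i$ and $z_{ij}=g_ig_j-h_ih_j$. Since $f$ is centred,
\[
f(\xi)-f(\eta)=\kappa^{-1}\sum_ib_iz_i+\kappa^{-2}\sum_{i\ne j}A_{ij}z_{ij}.
\]
One of the sets $\{i:g_i=1\}$ and $\{i:h_i=1\}$ contains the other, so $\sum_iz_i^2=|\sum_ih_i-m|$. This has mean at most $\kappa\sqrt N\le\sqrt N/2$. The pairs $(g_i,h_i)$ are exchangeable, and $z_{12}\ne0$ forces $z_1\ne0$ or $z_2\ne0$. Hence
\[
\E z_{12}^2\le2\,\E z_1^2\le N^{-1/2}.
\]
Exchangeability also gives
\begin{align}
\E\Big(\sum_ib_iz_i\Big)^2&=\|b\|_2^2\,\big(\E z_1^2-\E z_1z_2\big),\label{eq:lin}\\
\E\Big(\sum_{i\ne j}A_{ij}z_{ij}\Big)^2&=2\|A\|_\F^2\,\big(\E z_{12}^2-2\,\E z_{12}z_{13}+\E z_{12}z_{34}\big).\label{eq:quad}
\end{align}
The first identity holds because $\sum_{i\ne j}b_ib_j=-\|b\|_2^2$. For the second, group the products $A_{ij}A_{rl}$ by the size of $\{i,j\}\cap\{r,l\}$. Size two contributes $2\|A\|_\F^2$. Size one contributes $4\sum_i\{(\sum_jA_{ij})^2-\sum_jA_{ij}^2\}=-4\|A\|_\F^2$. Size zero contributes $2\|A\|_\F^2$, since the three totals add up to $(\one^\top A\one)^2=0$.

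By the Cauchy--Schwarz inequality, \eqref{eq:lin} is at most $\|b\|_2^2N^{-1/2}$ and \eqref{eq:quad} is at most $8\|A\|_\F^2N^{-1/2}$. The lemma follows. \qed

\medskip
Identities \eqref{eq:lin} and \eqref{eq:quad} also hold with $z_i=g_i$ and $z_{ij}=g_ig_j$. By polarization, the Gram matrices of Section~\ref{sec:theory} are therefore the stated correlation matrices.

\section{Proof of Lemma~\ref{lem:ode}}

Write $\sigma=\sigma_f$, $\rho=\rho_f$, $Y=f(\eta)$ and $\phi(t)=\E e^{\ii tY}$. Put $\alpha=b+A\eta$ and $\beta=b+2A\eta$. Then $Y=\sum_j\eta_j\alpha_j$ and $\E\,\alpha^\top\beta=\sigma^2$. As $A$ has zero diagonal, $\alpha_j$ and $\beta_j$ do not involve $\eta_j$, and $Y$ is affine in $\eta_j$ with slope $\beta_j$.

Fix $j$, and let $Y^+$ and $Y^-$ be the values of $Y$ when $h_j$ is set to one and to zero. Then $Y^+-Y^-=\beta_j/\kappa$, and averaging over $h_j$ gives
\[
\E\big[\eta_j\alpha_je^{\ii tY}\big]=\kappa\,\E\big[\alpha_j\big(e^{\ii tY^+}-e^{\ii tY^-}\big)\big].
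\]
Since $Y$ is one of $Y^+$ and $Y^-$, Taylor's formula at $Y$ shows that $\kappa(e^{\ii tY^+}-e^{\ii tY^-})$ is within $t^2\beta_j^2/(2\kappa)$ of $\ii t\beta_je^{\ii tY}$. Now sum over $j$, use $\phi'(t)=\ii\,\E[Ye^{\ii tY}]$, and replace $\alpha^\top\beta$ by its mean. For $0\le t\le1$ this yields
\begin{equation}\label{eq:ode}
|\phi'(t)+\sigma^2t\,\phi(t)|\le\sqrt{\Var(\alpha^\top\beta)}+\frac1{2\kappa}\sum_j\E\big[|\alpha_j|\beta_j^2\big].
\end{equation}

One estimate controls both terms. The variables $\eta_j^2-1$ and $\eta_j\eta_l$, $j<l$, are uncorrelated, and $\E\eta_j^4\le\kappa^{-2}$. So for every symmetric matrix $B$,
\begin{equation}\label{eq:var}
\Var(\eta^\top B\eta)\le C\|B\|_\F^2 .
\end{equation}
For the first term, $\alpha^\top\beta=\|b\|_2^2+3(Ab)^\top\eta+2\eta^\top A^2\eta$. By \eqref{eq:var}, its standard deviation is at most $3\|Ab\|_2+C\|A^2\|_\F\le C\rho\sigma$.

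For the second, let $a_j$ be the $j$th column of $A$, and let $r_j=|b_j|+\|a_j\|_2\le\rho$. Taking $B=a_ja_j^\top$ in \eqref{eq:var} gives $\E(a_j^\top\eta)^4\le C\|a_j\|_2^4$. Thus $\alpha_j$ and $\beta_j$ have $L^4$ norms at most $Cr_j$, and H\"older's inequality bounds the second term by $C\sum_jr_j^3\le C\rho\sigma^2$.

The right side of \eqref{eq:ode} is therefore at most $C\rho(\sigma+\sigma^2)$. The lemma follows from
\[
\phi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-t^2)/2}\big\{\phi'(t)+\sigma^2t\,\phi(t)\big\}\,dt .\tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:general}}

Let $f$ be a centred form and $\tau=\|f(\xi)\|_{L^2}$. Lemma~\ref{lem:couple} gives $|\tau-\sigma_f|\le CN^{-1/4}\sigma_f$, so $\sigma_f\le2\tau$ for large $N$. The maps $u\mapsto e^{\ii u}$ and $u\mapsto e^{-u^2/2}$ are $1$-Lipschitz. Lemmas~\ref{lem:couple} and~\ref{lem:ode} therefore give
\begin{equation}\label{eq:combined}
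\big|\E e^{\ii f(\xi)}-e^{-\tau^2/2}\big|\le C\big\{N^{-1/4}\sigma_f+\rho_f(\sigma_f+\sigma_f^2)\big\}.
\end{equation}
By Lemma~\ref{lem:forms}, $\theta^\top\Sigma_S^{-1/2}v_S=f(\xi)$ with $b\in\mathcal B$ and $A\in\mathcal A$. For this form, $\tau=\|\theta\|_2$ and $\rho_f\le\delta_N\sigma_f$, so \eqref{eq:combined} gives the stated bound.

If $\delta_N\to0$, L\'evy's continuity theorem shows that $\Sigma_S^{-1/2}v_S$ converges in distribution to a standard normal vector in $\mathbb R^{2S}$. Its squared length is $T_S$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $A=\sum_sc_s\widehat W^{(s)}/\|\widehat W^{(s)}\|_\F$. Then $\|A\|_\op\le\epsilon_N\sqrt S\,\|c\|_2$ and $\|A\|_\F\ge\sqrt{\lambda_N}\,\|c\|_2$. The same argument applies in $\mathcal B$, so
\[
\delta_N\le2\epsilon_N\sqrt{S/\lambda_N}.
\]
By Theorem~\ref{thm:general}, the limit holds whenever $\epsilon_N^2/\lambda_N\to0$.

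It remains to show that Conditions (2) and (3) imply $\epsilon_N\to0$. Fix a view and omit its superscript. Condition (2) gives $\|W_v\|_\infty/\|W_v\|_2\to0$ at once. Next, $|W_1|\le N\|W\|_\op$ and $\|W_v\|_2\le\|W\one\|_2\le\sqrt N\|W\|_\op$. Hence, for $N\ge4$,
\begin{equation}\label{eq:centre}
\|W-\widehat W\|_\F\le\frac{|W_1|}{\sqrt{N(N-1)}}+\frac{2\sqrt N\,\|W_v\|_2}{N-2}\le6\|W\|_\op .
\end{equation}
It follows that $\|\widehat W\|_\op\le7\|W\|_\op$ and $\|\widehat W\|_\F\ge\|W\|_\F-6\|W\|_\op$. So it is enough that $\|W\|_\op/\|W\|_\F\to0$. This follows from Condition (3), because the operator norm of a symmetric nonnegative matrix is at most its largest row sum. \qed

\medskip\noindent\textbf{Signed Weights.}
For Remark~\ref{rem:signed}, only the last step changes. Let $W=\sum_sb_0^{(s)}W^{(s)}$. In the expansion of $\operatorname{tr}W^4$, separate the terms in which two opposite indices coincide. This gives
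\[
\|W\|_\op^4\le\operatorname{tr}W^4\le\sum_{i,j}\sum_{r\ne i,j}\sum_{l\ne i,j}W_{ji}W_{ir}W_{jl}W_{rl}+2\sum_i\Big(\sum_jW_{ij}^2\Big)^2 .
\]
The first sum tends to zero by Condition (5). The second does so by Condition (1), since $W_{ij}^2\le S\sum_s(b_0^{(s)}W_{ij}^{(s)})^2$. Apply this with $b_0^{(s)}=1/\|W^{(s)}\|_\F$ for all $s$, and again with one coefficient doubled. Subtracting the two matrices gives $\|W^{(s)}\|_\op/\|W^{(s)}\|_\F\to0$ for each $s$. \qed

\section{Proof of Proposition~\ref{prop:example}}

In each view the weighted degrees are at most $2$, and $1/4\le|\widetilde W_{i\cdot}^{(s)}|\le2$ for $N\ge8$. Also $\|W^{(s)}\|_\F^2$ is of exact order $N$. Conditions (1)--(3) follow. The sums in Conditions (4) and (5) vanish, because no vertex has two neighbours.

Since $\|W^{(s)}\|_\op\le2$, inequality \eqref{eq:centre} shows that $\|\widehat W^{(s)}\|_\op$ is bounded and that $\|\widehat W^{(s)}\|_\F^2$ is of exact order $N$. So is $\|W_v^{(s)}\|_2^2$. Hence $\epsilon_N^2\le C/N$.

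Let $b=c_1W_v^{(1)}+c_2W_v^{(2)}$ and $A=c_1\widehat W^{(1)}+c_2\widehat W^{(2)}$. The vertices $N-1$ and $N$ are isolated, and the centring terms cancel in the following contrasts:
\begin{align*}
b_1-b_N&=A_{12}-A_{1N}-A_{N-1,2}+A_{N-1,N}=c_1+2c_2,\\
b_3-b_N&=A_{34}-A_{3N}-A_{N-1,4}+A_{N-1,N}=c_1+c_2 .
\end{align*}
Thus $\|b\|_2$ and $\|A\|_\F$ are both at least $\|c\|_2/C$. This gives $\lambda_N\ge1/(CN)$, so $\epsilon_N^2/\lambda_N$ is bounded. It also shows that every nontrivial linear combination of the entries of $v_2$ is a form $f(\xi)$ with $\sigma_f>0$. By Lemma~\ref{lem:couple}, its standard deviation is at least $\sigma_f/2$ for large $N$. Hence $\Sigma_2$ is invertible.

Finally, let $J$ be the indicator of $g_1=g_2$. Its mean is $\pi=(N-2)/\{2(N-1)\}<1/2$, and
\[
2J=U_x^{(2)}+U_y^{(2)}-U_x^{(1)}-U_y^{(1)}.
\]
So $J-\pi=a^\top v_2$ for a fixed vector $a$. The Cauchy--Schwarz inequality gives
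\[
T_2\ge\frac{(a^\top v_2)^2}{a^\top\Sigma_2a}=\frac{(J-\pi)^2}{\pi(1-\pi)}\ge\frac{\pi}{1-\pi}=1-\frac2N .
\]
The event $T_2\le1/2$ is therefore impossible for large $N$, whereas $\chi^2_4$ gives it positive probability. \qed

\end{document}
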